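# The Exact Price of Auto-Weighting: Gradient Projection Is Optimal for Federated Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated domain adaptation (FDA), a target client with $n$ samples trains an $m$-dimensional model with help from $N$ source clients. Auto-weighting seeks the best way to combine the sources, but its existing theory concerns a single update. We ask how close the *trained model* can come to the one obtained with the best source weights. For smooth, strongly convex losses with source and target condition numbers $\kappa_S$ and $\kappa_T$, we find the optimal approximation factor exactly:

$$C_\star=\Big(\frac{1+q_\star^2}{1-q_\star^2}\Big)^2,\qquad q_\star=\sqrt{\kappa_T}\,\frac{\sqrt{\kappa_S}-1}{\sqrt{\kappa_S}+1},$$

with $C_\star=\infty$ when $q_\star\ge1$. Projecting the target gradient onto the source gradients attains every factor above $C_\star$, in logarithmically many rounds and with additive error $O(N/n)$. For every factor below $C_\star$, any method either makes exponentially many queries in $N$ or has additive error $\Omega(m/n)$, the error of training without sources. When $\kappa_S=\kappa_T$, the factor becomes infinite at $3+2\sqrt2$. Past this value, auto-weighting is intractable even if some source weights yield a perfect target model.

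## 1 Introduction

A client with little data can train a large model only by borrowing from other clients. Some of them will help and others will hurt, so the server must decide how much to rely on each. Its only evidence is the small target dataset.

Jiang, Zhang and Koyejo (2024) approach this problem through aggregation rules. Their rule FedDA takes a convex combination of source and target gradients. Their rule FedGP first projects the target gradient onto each source gradient. They tune both by minimizing the *Delta error*, the mean squared distance between the aggregated update and the true target gradient. Their analysis suggests that projection removes all but a $1/m$ share of the target noise.

That analysis does not tell us how the final model compares with the best model that any weighting could have produced. Nor does it tell us whether a more elaborate method would do better, such as differentiating through training or comparing many trial runs. We therefore ask:

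<p align="center"><i>How close can an efficient method come to the best source weights, and which aggregation rule gets there?</i></p>

We answer both parts for smooth, strongly convex losses, assuming no relation between the target and the sources. The answer is an explicit constant $C_\star$, and gradient projection attains it. The obstruction below $C_\star$ is computational, since exhaustive search approaches factor one with a target sample size that does not depend on $m$.

**Summary of Contributions.**

- We prove a sharp threshold for end-to-end auto-weighting (Theorem 3.2). The lower bound covers every method that evaluates the clients' losses or trains on mixtures of them.
- We give a rule, Federated Span Projection (FedSP), that attains every factor above the threshold with the optimal additive rate $N/n$.
- We show that FedGP attains the same factors when run with full projection weight and fresh target batches (Theorem 4.3).
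- We extend the threshold to an oracle that also weights the target data, which includes optimally tuned FedDA (Corollary 4.4).

## 2 The Problem of End-to-End Auto-Weighting

**Notation.** Parameters lie in $\mathbb R^m$. The target client holds i.i.d. samples $z_1,\dots,z_n$. Its population loss is $f(\theta)=\mathbb E\,\ell(\theta,z)$, and its excess risk is $\mathcal E(\theta)=f(\theta)-\min f$. The source losses are $S_1,\dots,S_N$. As in Jiang et al. (2024), they are treated as fixed functions.

**Assumption 2.1.**

1. The loss $f$ is $\mu$-strongly convex and $L$-smooth. We write $\kappa_T=L/\mu$.
2. Each $S_i$ is $\mu_S$-strongly convex and $L_S$-smooth. We write $\kappa_S=L_S/\mu_S$.
3. Each $\ell(\cdot,z)$ is continuously differentiable. For every $\theta$, the gradient $\nabla\ell(\theta,z)$ has mean $\nabla f(\theta)$ and covariance at most $\nu^2I$.

The total gradient variance can be $m\nu^2$. Target-only training therefore has worst-case error of order $m\nu^2/(\mu n)$.

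**Definition 2.2 (Oracle weights).** For $\lambda$ in the probability simplex, let $\theta_\lambda$ minimize $S_\lambda=\sum_i\lambda_iS_i$. The oracle risk is

$$\mathrm{OPT}=\min_\lambda\mathcal E(\theta_\lambda).$$

We write $D$ for the diameter of the set $\{\theta_\lambda\}$.

**Definition 2.3 (Protocol).** A protocol is a randomized algorithm that knows the constants in Assumption 2.1, makes adaptive queries, and outputs a point $\widehat\theta\in\mathbb R^m$. There are two kinds of query.

- An *evaluation query* names a point. It returns the value and all existing derivatives there of every $S_i$ and every $\ell(\cdot,z_j)$.
- A *training query* names a nonzero nonnegative combination of these losses. It returns an exact minimizer, if one exists.

Computation between queries is unrestricted. A federated run with $R$ rounds and $E$ local steps per client uses at most $RE(N+1)$ evaluation queries. Grid search, Bayesian optimization of the weights and hypergradient methods are also protocols.

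### 2.1 Related Work

**Weighting clients in federated learning.** Jiang et al. (2024) introduce the projection rule and the auto-weighting problem that we study. Even et al. (2022) obtain optimal sample complexities in terms of bounds on the distances between clients. Tupitsa et al. (2024) choose aggregation weights with the target loss, and compete with averaging over clients that share the target distribution. Projection onto a subspace of auxiliary gradients is also used to reduce noise in private learning (Zhou et al., 2021).

**Searching over source mixtures.** Mansour et al. (2021) select a mixture by covering the simplex. Wegel et al. (2026) cover the Pareto front and obtain rates of order $N/n$ for strongly convex losses. Such covers can be exponentially large in $N$. Roy et al. (2023) study stationary points of an objective over the Pareto set. Das et al. (2026) analyze bilevel data mixing when the validation loss is convex in the weights. We know of no earlier result that determines the best approximation factor attainable with subexponentially many queries.

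**Techniques.** Our upper bound combines interpolation inequalities, in the style of Taylor et al. (2017) and de Klerk et al. (2017). For quadratic losses, the angles involved are those of the classical Kantorovich and Wielandt inequalities. Our lower bound hides random directions, a standard device in oracle complexity (Nemirovski and Yudin, 1983; Carmon et al., 2020).

## 3 A Sharp Threshold for Auto-Weighting

**Definition 3.1 (Price of auto-weighting).** Let

$$q_\star=\sqrt{\kappa_T}\,\frac{\sqrt{\kappa_S}-1}{\sqrt{\kappa_S}+1},\qquad 
C_\star=\begin{cases}\Big(\dfrac{1+q_\star^2}{1-q_\star^2}\Big)^2,&q_\star<1,\\[2mm] \infty,&q_\star\ge1.\end{cases}$$

For a finite $C>C_\star$, define

$$q=\Big(\frac{\sqrt C-1}{\sqrt C+1}\Big)^{1/2},\quad s=\frac{\kappa_S-1}{\kappa_S+1},\quad s_q=\frac{2q\sqrt{\kappa_T}}{\kappa_T+q^2},\quad \rho=\frac{s_q^2-s^2}{C\kappa_T}. \tag{1}$$

Then $q_\star<q<1$. The quantity $s_q$ increases with $q$ on $[0,1]$ and equals $s$ at $q_\star$. Hence $0<\rho<1$.

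**Theorem 3.2 (Main theorem).** Fix $\kappa_S,\kappa_T\ge1$ and a finite $C\ge1$.

**(a)** Suppose $C>C_\star$. For every instance satisfying Assumption 2.1, every starting point $\theta_0$ and every $R\le n/2$, FedSP (Algorithm 1) makes $R$ evaluation queries and achieves

$$\mathbb E\,\mathcal E(\theta_R)\le C\cdot\mathrm{OPT}+\frac{4N\nu^2}{\rho^2Ln}+e^{-\rho R}\,\mathcal E(\theta_0).$$

**(b)** Suppose $C<C_\star$. There is $c=c(C,\kappa_S,\kappa_T)>0$ such that the following holds for all $N\ge1/c$, $m\ge2N$, $n\ge1$ and $\mu,\mu_S,\nu>0$. For every protocol making at most $e^{cN}$ queries, some instance satisfying Assumption 2.1 has

$$\mathbb E\,\mathcal E(\widehat\theta)\ge C\cdot\mathrm{OPT}+c\,\frac{m\nu^2}{\mu n}.$$

In this instance every sample loss is $\mu$-strongly convex and $L$-smooth, and $\mathcal E(0)\le m\nu^2/(\mu n)$. If $q_\star>1$, the instance also has $\mathrm{OPT}=0$.

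**Interpretation.** As $C$ drops below $C_\star$, the additive error jumps from the number of sources to the number of parameters. The rate $N/n$ in (a) is necessary for $N\ge2$. Indeed, isotropic quadratic sources centered at the vertices of a large simplex contain the problem of estimating an $(N-1)$-dimensional Gaussian mean, with $\mathrm{OPT}=0$.

For an isotropic target, $C_\star$ is the Kantorovich constant $(\kappa_S+1)^2/(4\kappa_S)$. For $\kappa_S=\kappa_T=\kappa$, it takes the following values.

| $\kappa$ | 1 | 2 | 3 | 4 | 5 | $\ge3+2\sqrt2\approx5.83$ |
|---|---|---|---|---|---|---|
| $C_\star$ | 1 | 1.27 | 2.40 | 6.76 | 40.9 | $\infty$ |

The constant has a geometric meaning. The negative gradient of the oracle mixture points toward the oracle model, up to an angle $A=\arcsin s$. In the metric of the target loss, this angle can widen to $A'$, where $\tan(A'/2)=\sqrt{\kappa_T}\tan(A/2)$. The price is $1/\cos^2A'$, and it becomes infinite when $A'$ reaches a right angle.

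The limit on queries in part (b) is essential. The next result adapts the covering argument of Mansour et al. (2021) to our assumptions.

**Theorem 3.3 (Exhaustive search).** There is a universal constant $K$ with the following property. Let $J\ge1$ be an integer, $M=(J+1)^N$, $\delta\in(0,1/2)$ and $n\ge K\log(M/\delta)$. A protocol with at most $2M$ queries achieves, with probability at least $1-\delta$,

$$\sqrt{\mathcal E(\widehat\theta)}\le\sqrt{\mathrm{OPT}}+K\nu\sqrt{\frac{\log(M/\delta)}{\mu n}}+\frac{\sqrt L\,\kappa_SDN}{J}.$$

Both of our efficient upper bounds follow from one deterministic inequality.

**Theorem 3.4 (From angles to excess risk).** Let $C>C_\star$, with $s$ and $\rho$ as in (1). Take any $\theta,\theta'$, and put $g=\nabla f(\theta)$ and $d=\theta'-\theta$. If $a,b\ge0$ satisfy

$$\langle g,d\rangle\ge-s\|g\|\|d\|-a\|d\|-b,$$

then

$$\mathcal E(\theta)\le C\,\mathcal E(\theta')+\frac{a^2}{2L\rho}+Cb.$$

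**Interpretation.** We apply this with $\theta'$ equal to the oracle model. The numbers $a$ and $b$ then measure how much the source gradients can still reduce the target loss. A point where they offer little progress is close to being $C$-competitive with every weighting at once.

## 4 Methods: Gradient Projection Attains the Threshold

### 4.1 The Aggregation Rules: FedSP and FedGP

**Definition 4.1 (FedSP).** Let $P_\theta$ be the orthogonal projection onto the span of $\nabla S_1(\theta),\dots,\nabla S_N(\theta)$. Given a target gradient estimate $\widehat g$, FedSP returns $P_\theta\widehat g$.

The vector $P_\theta\nabla f(\theta)$ is the linear combination of source gradients with the smallest Delta error at $\theta$, and FedSP estimates it without bias. Theorem 3.2 thus shows that this greedy criterion yields the optimal approximation factor for the trained model.

> **Algorithm 1: Federated Span Projection**
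>
> **Input:** starting point $\theta_0$, rounds $R\le n/2$, and $\rho$ from (1).
>
> The target forms disjoint batches of sizes $n_r=\lceil\frac{n\rho}{4}(1-\frac\rho2)^{R-r}\rceil$ for $r=1,\dots,R$.
>
> **For** $r=1,\dots,R$:
> 1. Each source sends $\nabla S_i(\theta_{r-1})$ to the server.
> 2. The target sends its average gradient $\widehat g_r$ at $\theta_{r-1}$ on batch $r$.
> 3. The server broadcasts $\theta_r=\theta_{r-1}-\frac1LP_{\theta_{r-1}}\widehat g_r$.
>
> **Output:** $\theta_R$.

The batches use at most $n/2+R\le n$ samples. In each round the server solves one least-squares problem in $N$ variables.

FedGP projects onto the sources separately and keeps only the positive projections.

**Definition 4.2 (FedGP; Jiang et al., 2024).** Let $u_i=\nabla S_i(\theta)/\|\nabla S_i(\theta)\|$, with $u_i=0$ if the gradient vanishes. With weight $\beta\in[0,1]$, FedGP returns

$$(1-\beta)\widehat g+\frac\beta N\sum_{i=1}^N\langle\widehat g,u_i\rangle_+\,u_i.$$

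**Theorem 4.3.** Let $C>C_\star$. Run FedGP for $R$ rounds with $\beta=1$, step size $1/L$ and a fresh batch of $B$ target samples in each round. Let $\widehat\theta$ be uniform on $\theta_0,\dots,\theta_{R-1}$. Then

$$\mathbb E\,\mathcal E(\widehat\theta)\le C\cdot\mathrm{OPT}+\frac{2\varepsilon^2}{L\rho}+2CD\varepsilon,\qquad \varepsilon^2=N\Big(\frac{2L\,\mathcal E(\theta_0)}R+\frac{\nu^2}B\Big).$$

**Interpretation.** FedGP attains the optimal factor with a remainder that has no dependence on $m$, although our bound is slower than for FedSP.

How FedGP is run matters. Suppose $\beta<1$ and the full target sample is reused in every round. The update has inner product at least $(1-\beta)\|\widehat g\|^2$ with $\widehat g$, so it vanishes only at stationary points of the empirical target loss. For $\ell(\theta,z)=\frac\mu2\|\theta\|^2-\langle z,\theta\rangle$ with $\operatorname{Cov}z=\nu^2I$, the only such point has expected excess risk $m\nu^2/(2\mu n)$, whatever the sources are.

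### 4.2 Competing with Optimally Weighted FedDA

FedDA also places weight on the empirical target loss $\widehat f$. With fixed weights, it is gradient descent on a convex combination of $\widehat f,S_1,\dots,S_N$. Let $\mathrm{OPT}^+$ be the smallest excess risk among the minimizers of all such combinations, where $\widehat f$ is built from $n$ samples. This oracle may choose its weights after seeing those samples.

**Corollary 4.4.** Suppose $\kappa_T\le\kappa_S$ and every sample loss is $\mu$-strongly convex and $L$-smooth. Give the protocol those $n$ samples and $n$ more. Then both risk bounds of Theorem 3.2 hold with $\mathbb E\,\mathrm{OPT}^+$ in place of $\mathrm{OPT}$, and with $N+1$ in place of $N$ in part (a).

*Proof.* For (a), condition on the first $n$ samples and treat $(\mu_S/\mu)\widehat f$ as one more source. Rescaling a loss does not change the set of mixture minimizers. Run Algorithm 1 on the remaining samples. For (b), apply Theorem 3.2(b) with $2n$ samples, halve $c$, and use $\mathrm{OPT}^+\le\mathrm{OPT}$. ∎

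## 5 Discussion

**Unreliable sources.** The proof of Theorem 3.2(a) uses curvature bounds only for the mixture being compared against. Sources outside that mixture may send arbitrary vectors, provided they cannot see the current or future target batches.

**Mixture targets.** If $f=S_\lambda$ for some $\lambda$, then $P_\theta\nabla f(\theta)=\nabla f(\theta)$ and projection loses nothing, for any condition numbers. Theorem 3.2(b) separates this familiar assumption from the weaker one that $f$ and $S_\lambda$ share a minimizer. The weaker assumption is not enough once $q_\star>1$.

**Scope.** The upper bounds require strong convexity. The lower bound is unconditional in the query model of Definition 2.3, but it does not cover methods that read a symbolic description of the losses. Its sources are not quadratic, so it makes no claim about the subclass of least-squares sources. We have not optimized $c$, and we do not determine the additive rate at exactly $C=C_\star$.

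## 6 Conclusion

For smooth, strongly convex FDA, we have found how closely an efficient protocol can approach the best source weights. Gradient projection attains every factor above $C_\star$. Any smaller factor requires exponentially many queries or as much target data, up to a constant, as training alone. The corresponding questions for least-squares sources and structured nonconvex models remain open.

## Appendix A: Supplementary Theoretical Results

We use four standard facts.

**(F1)** If $\psi$ is convex and $M$-smooth, then for all $x,y$,

$$\psi(y)\ge\psi(x)+\langle\nabla\psi(x),y-x\rangle+\tfrac1{2M}\|\nabla\psi(y)-\nabla\psi(x)\|^2$$

(Nesterov, 2004, Theorem 2.1.5).

**(F2)** If $S$ is $\mu_S$-strongly convex and $L_S$-smooth with minimizer $\theta'$, then

$$\big\|\theta-\tfrac{2}{\mu_S+L_S}\nabla S(\theta)-\theta'\big\|\le s\|\theta-\theta'\|,\qquad s=\tfrac{\kappa_S-1}{\kappa_S+1}$$

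(Nesterov, 2004, Theorem 2.1.15).

**(F3)** If $u$ is uniform on the unit sphere of $\mathbb R^p$ and $\|e\|\le1$, then $\Pr(|\langle u,e\rangle|\ge x)\le2e^{-px^2/2}$ (Ball, 1997, Lemma 2.2).

**(F4)** There is a universal $K_0$ such that, for $\delta\le1/2$ and $n\ge K_0\log(1/\delta)$ i.i.d. real variables of variance $\sigma^2$, the median-of-means estimate of their mean has error at most $K_0\sigma\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta$ (Lugosi and Mendelson, 2019, Theorem 2).

### A.1 Proof of Theorem 3.4

Divide $f,a,b$ by $\mu$ and translate. We may then assume that $\mu=1$, that $L=\kappa:=\kappa_T$, and that $f$ has minimum value $0$ at the origin. Put

$$t=C^{-1/2}=\frac{1-q^2}{1+q^2},\qquad \beta=1-t^2=\frac{4q^2}{(1+q^2)^2},\qquad \omega=\frac{1-q^2}{\kappa-q^2},\qquad w=\frac{\kappa+q^2}{1+q^2}.$$

**Step 1: an inequality for any two points.** We claim that

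$$2\big(f(\theta')-t^2f(\theta)\big)\ge\omega\big(\beta\|g\|^2+\kappa\|d\|^2+2w\langle g,d\rangle\big). \tag{2}$$

It suffices to treat $\kappa>1$. The case $\kappa=1$ follows by letting $\kappa\downarrow1$ with $q$ fixed.

The function $\psi=f-\frac12\|\cdot\|^2$ is convex and $(\kappa-1)$-smooth, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Let $p=\nabla\psi(\theta)=g-\theta$ and $p'=\nabla\psi(\theta')$. By (F1),

$$\psi(\theta')\ge\psi(\theta)+\langle p,d\rangle+\frac{\|p'-p\|^2}{2(\kappa-1)},\qquad \psi(\theta')\ge\frac{\|p'\|^2}{2(\kappa-1)},\qquad \psi(\theta)\ge\frac{\|p\|^2}{2(\kappa-1)}.$$

Add these with weights $t$, $1-t$ and $t-t^2$. Since $t\|p'-p\|^2+(1-t)\|p'\|^2\ge t(1-t)\|p\|^2$, we obtain

$$\psi(\theta')-t^2\psi(\theta)\ge t\langle p,d\rangle+\frac{t(1-t)}{\kappa-1}\|p\|^2.$$

Write $\alpha=1-t$ and $\gamma=2t(1-t)/(\kappa-1)$. Restoring the quadratic part of $f$ gives

$$2\big(f(\theta')-t^2f(\theta)\big)\ge\beta\|\theta\|^2+2\alpha\langle\theta,d\rangle+\gamma\|g-\theta\|^2+\|d\|^2+2t\langle g,d\rangle.$$

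Minimize the right side over the vector $\theta$, holding $g$ and $d$ fixed. The minimum is

$$\frac{\beta\gamma}{\beta+\gamma}\|g\|^2+\Big(1-\frac{\alpha^2}{\beta+\gamma}\Big)\|d\|^2+2\Big(t+\frac{\alpha\gamma}{\beta+\gamma}\Big)\langle g,d\rangle.$$

We have

$$\alpha=\frac{2q^2}{1+q^2},\qquad \alpha^2=\beta q^2,\qquad \gamma=\beta\frac{1-q^2}{\kappa-1},\qquad \beta+\gamma=\beta\frac{\kappa-q^2}{\kappa-1}.$$

The three coefficients are therefore $\omega\beta$, $\omega\kappa$ and $2\omega w$. This proves (2).

**Step 2: using the angle condition.** Note that $\beta\kappa=w^2s_q^2$. Insert the hypothesis on $\langle g,d\rangle$, then minimize first over $\|g\|$ and then over $\|d\|$:

$$\begin{aligned}
\beta\|g\|^2+\kappa\|d\|^2+2w\langle g,d\rangle
&\ge\kappa\Big(1-\frac{s^2}{s_q^2}\Big)\|d\|^2-2wa\|d\|-2wb\\
&\ge-\frac{\beta a^2}{s_q^2-s^2}-2wb.
\end{aligned}$$

Because $\kappa\ge1$, both $\omega\beta\le1$ and $\omega w\le1$. Hence (2) yields

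$$t^2f(\theta)\le f(\theta')+\frac{a^2}{2(s_q^2-s^2)}+b.$$

Multiply by $C=t^{-2}$ and undo the scaling. The coefficient of $a^2$ becomes $C/(2\mu(s_q^2-s^2))=1/(2L\rho)$. ∎

### A.2 Proof of Theorem 3.2(a)

Let $\lambda$ attain $\mathrm{OPT}$. Fix $\theta$, and write $g=\nabla f(\theta)$, $d=\theta_\lambda-\theta$ and $P=P_\theta$. By (F2),

$$d=-\tfrac2{\mu_S+L_S}\nabla S_\lambda(\theta)+e,\qquad\|e\|\le s\|d\|. \tag{3}$$

The gradient $\nabla S_\lambda(\theta)$ lies in the range of $P$, so $\|(I-P)d\|\le s\|d\|$. Therefore

$$\langle g,d\rangle=\langle Pg,d\rangle+\langle g,(I-P)d\rangle\ge-\|Pg\|\|d\|-s\|g\|\|d\|.$$

Theorem 3.4 with $a=\|Pg\|$ and $b=0$ gives, at every $\theta$,

$$\|Pg\|^2\ge2L\rho\,\big(\mathcal E(\theta)-C\cdot\mathrm{OPT}\big). \tag{4}$$

For any estimate $\widehat g$, smoothness gives

$$f\big(\theta-\tfrac1LP\widehat g\big)\le f(\theta)-\frac{\|Pg\|^2}{2L}+\frac{\|P(\widehat g-g)\|^2}{2L}.$$

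In round $r$, the point $\theta_{r-1}$ and its projection are independent of batch $r$. The projection has rank at most $N$, so $\mathbb E\|P(\widehat g_r-g)\|^2\le N\nu^2/n_r$.

Put $Z_r=\mathbb E\,\mathcal E(\theta_r)-C\cdot\mathrm{OPT}$. Together with (4), these bounds give

$$Z_r\le(1-\rho)Z_{r-1}+\frac{N\nu^2}{2Ln_r}.$$

Since $1-\rho\le(1-\rho/2)^2$,

$$\sum_{r=1}^R\frac{(1-\rho)^{R-r}}{n_r}\le\frac4{n\rho}\sum_{j\ge0}(1-\rho/2)^j=\frac8{n\rho^2}.$$

Unrolling the recursion and using $Z_0\le\mathcal E(\theta_0)$ completes the proof. ∎

### A.3 Proof of Theorem 3.2(b)

We first build a planar problem in which the oracle beats the origin by a factor greater than $C$. We then hide this plane in $\mathbb R^m$.

Since $1\le C<C_\star$, we have $\kappa_S>1$. Until the last step, we take $\mu=\mu_S=1$.

**Step 1: the planar problem.** Choose $q\in(0,1]$ with $q<q_\star$ such that $t=(1-q^2)/(1+q^2)$ satisfies $Ct^2<1$. If $q_\star>1$, choose $q=1$.

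Because $q<q_\star$, we can write $q=\sqrt k\tan(A/2)$, where

$$0<A<\frac\pi2,\qquad \sin A<\frac{\kappa_S-1}{\kappa_S+1},$$

and either $1\le k<\kappa_T$ or $k=\kappa_T=1$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and put $d=(\cos A,\sin A)$.

Let $U$ be the reflection with $Ud=-e_2$. The matrix $I+(\sin A)U$ maps $d$ to $(\cos A)e_1$. Its eigenvalues are $1\pm\sin A$, whose ratio is less than $\kappa_S$. Let $H_S$ be a positive multiple of this matrix with spectrum inside $(1,\kappa_S)$.

Let $H_T$ be symmetric, with eigenvalue $a_T$ along the bisector of $e_1$ and $d$ and eigenvalue $ka_T$ in the perpendicular direction. Choose $a_T$ so that the spectrum lies inside $(1,\kappa_T)$. If $\kappa_T=1$, take $H_T=I$. In the inner product defined by $H_T$, the cosine between $e_1$ and $d$ is

$$\frac{\cos^2(A/2)-k\sin^2(A/2)}{\cos^2(A/2)+k\sin^2(A/2)}=t.$$

Define $f_0(x)=\frac12x^\top H_Tx-\langle e_2,x\rangle$. Its minimizer is $x^*=H_T^{-1}e_2$. Write its minimum value as $-E_0$, so that $0<E_0\le1/2$.

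Let $x^\circ$ minimize $f_0$ on the line spanned by $d$. The vector $x^*$ is $H_T$-orthogonal to $e_1$, so the squared $H_T$-sine between $x^*$ and $d$ is $t^2$. It follows that

$$f_0(x^\circ)+E_0=t^2E_0,\qquad x^\circ\ne0,\qquad H_Sx^\circ\in\operatorname{span}(e_1). \tag{5}$$

Put $\Gamma=(1-Ct^2)E_0>0$.

**Step 2: hiding the plane.** Split $\mathbb R^m=\mathbb R^{N-1}\oplus\mathbb R^{m-N+1}$. Draw independent uniform unit vectors $u$ and $v$ from the first and second summands. Let $W\theta=(\langle u,\theta\rangle,\langle v,\theta\rangle)$.

Fix a smooth function $h:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For $\eta\in(0,1]$, define

$$\chi(\theta)=h(\eta\log\|W\theta\|)\;h(-\eta\log\|\theta\|),$$

with $\chi(\theta)=0$ when $W\theta=0$. This function is smooth. Since $\|\theta\|\ge\|W\theta\|$, there is a universal $K_1$ such that

$$\|\nabla\chi\|\le\frac{K_1\eta}{\|W\theta\|},\qquad\|\nabla^2\chi\|\le\frac{K_1\eta}{\|W\theta\|^2}.$$

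For a positive definite $2\times2$ matrix $H$ with smallest eigenvalue $a_H$, set

$$\Phi_H(\theta)=\frac{a_H}2\|\theta\|^2+\frac{\chi(\theta)}2(W\theta)^\top(H-a_HI)(W\theta).$$

By the product rule, $\nabla^2\Phi_H$ differs from $a_HI+\chi W^\top(H-a_HI)W$ by at most $3K_1\eta\|H-a_HI\|$ in operator norm. The spectrum of the latter matrix lies between the two eigenvalues of $H$.

Put $\delta=e^{-4/\eta}$. Fix $\eta$, depending only on $C,\kappa_S,\kappa_T$, so small that:

- the Hessians of $\Phi_{H_S}$ and $\Phi_{H_T}$ have spectra in $[1,\kappa_S]$ and $[1,\kappa_T]$ everywhere;
- $\|x^*\|$ and $\|x^\circ\|$ lie in $(e^{-1/\eta},e^{1/\eta})$;
- $\delta^2\le\Gamma/2$.

If $\kappa_T=1$, the Hessian condition for $\Phi_{H_T}$ holds because $H_T-a_TI=0$.

Let $b_1,\dots,b_N$ be the vertices of a fixed simplex in $\mathbb R^{N-1}$ that contains the centered ball of radius $\|H_Sx^\circ\|$. The instance is

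$$S_i(\theta)=\Phi_{H_S}(\theta)+\langle b_i,\theta\rangle,\qquad \ell(\theta,z)=\Phi_{H_T}(\theta)-\langle z,\theta\rangle,$$

where

$$z\sim\mathcal N(v,\nu_0^2I),\qquad \nu_0^2=\frac{16n}{m\delta^2}.$$

Thus $f(\theta)=\Phi_{H_T}(\theta)-\langle v,\theta\rangle$, and Assumption 2.1 holds with noise level $\nu_0$.

**Step 3: the oracle risk.** For $x\in\{x^*,x^\circ\}$, we have $\chi=1$ near $W^\top x$. Hence

$$\Phi_H(W^\top x)=\tfrac12x^\top Hx,\qquad \nabla\Phi_H(W^\top x)=W^\top Hx.$$

In particular, $\nabla f(W^\top x^*)=0$, so $\min f=-E_0$.

By (5), $\nabla\Phi_{H_S}(W^\top x^\circ)$ is a multiple of $u$ with norm $\|H_Sx^\circ\|$. Its negative is therefore a convex combination $\sum_i\lambda_ib_i$. For these weights, $\theta_\lambda=W^\top x^\circ$. Thus, for all $u$ and $v$,

$$\mathrm{OPT}\le t^2E_0. \tag{6}$$

**Step 4: points that reveal nothing.** Call $\theta$ *blind* if $\theta=0$ or $\|W\theta\|<\delta\|\theta\|$. A blind point satisfies either $\|\theta\|>e^{2/\eta}$ or $\|W\theta\|<e^{-2/\eta}$. In both cases, $\chi$ vanishes in a neighborhood of it. On that neighborhood, the source losses and sample losses equal

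$$\frac{a_{H_S}}2\|\theta\|^2+\langle b_i,\theta\rangle\qquad\text{and}\qquad\frac{a_{H_T}}2\|\theta\|^2-\langle z_j,\theta\rangle. \tag{7}$$

Every blind point also satisfies

$$\mathcal E(\theta)\ge E_0+\tfrac12\|\theta\|^2-\delta\|\theta\|\ge E_0-\tfrac{\delta^2}2. \tag{8}$$

Consider a protocol with at most $Q$ queries. Simulate it, with the same samples and internal randomness, using the quadratics (7) in place of the true losses. The simulation produces at most $Q+1$ points: the points it evaluates, the answers to its training queries, and its output.

If all these points are blind, then the real and simulated runs coincide. We check this by induction on the queries. Evaluation answers agree because the losses agree near the queried point. For a training query, the simulated minimizer is blind, so it is also stationary for the true combination. That combination is strongly convex, so this point is its unique minimizer.

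**Step 5: the simulated points are blind with high probability.** Let $e$ be one of the simulated points, normalized to unit length. Take $e=0$ if that point is zero or the corresponding query is not made. Then $e$ depends only on $z_1,\dots,z_n$ and the internal randomness. In particular, it is independent of $u$. By (F3),

$$\Pr\big(|\langle u,e\rangle|\ge\delta/\sqrt2\big)\le2e^{-(N-1)\delta^2/4}.$$

Let $\Pr_0$ be the law under which the $z_j$ are instead $\mathcal N(0,\nu_0^2I)$ and independent of $v$. Since $m-N+1\ge m/2$, (F3) gives

$$\Pr\nolimits_0\big(|\langle v,e\rangle|\ge\delta/\sqrt2\big)\le2e^{-m\delta^2/8}.$$

The likelihood ratio of the true law to $\Pr_0$ has second moment $e^{n/\nu_0^2}=e^{m\delta^2/16}$ under $\Pr_0$. By Cauchy–Schwarz,

$$\Pr\big(|\langle v,e\rangle|\ge\delta/\sqrt2\big)\le\sqrt2\,e^{-m\delta^2/32}.$$

For $N\ge2$ and $m\ge2N$, a union bound shows that all simulated points are blind, except with probability at most

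$$\xi=4(Q+1)e^{-N\delta^2/16}.$$

Choose $c\le\delta^2/32$ so small that $8e^{-\delta^2/(32c)}\le\Gamma/2$. Then $N\ge1/c$ and $Q\le e^{cN}$ imply $\xi\le\Gamma/2$. Using (8), $E_0\le1/2$ and (6), we obtain

$$\mathbb E\,\mathcal E(\widehat\theta)\ge(1-\xi)\Big(E_0-\frac{\delta^2}2\Big)\ge E_0-\frac\Gamma2=Ct^2E_0+\frac\Gamma2.$$

The expectation includes $u$ and $v$. Hence some fixed pair $(u,v)$ satisfies $\mathbb E\,\mathcal E(\widehat\theta)\ge C\cdot\mathrm{OPT}+\Gamma/2$.

**Step 6: rescaling.** Let $\tau=\nu/(\mu\nu_0)$. Replace the losses by $\mu\tau^2\ell(\theta/\tau,z)$ and $\mu_S\tau^2S_i(\theta/\tau)$. They have the required curvatures and noise level $\nu$. A protocol for the rescaled losses gives a protocol for the original ones with the same number of queries.

All excess risks are multiplied by

$$\mu\tau^2=\frac{\delta^2}{16}\cdot\frac{m\nu^2}{\mu n}.$$

Decreasing $c$ so that $c\le\Gamma\delta^2/32$ proves the stated inequality. Also, $\mathcal E(0)=\mu\tau^2E_0\le m\nu^2/(\mu n)$. If $q_\star>1$, then $t=0$ and (6) gives $\mathrm{OPT}=0$. ∎

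### A.4 Proof of Theorem 3.3

Each source minimizer belongs to $\{\theta_\lambda\}$, so $\|\nabla S_i(\theta_\lambda)\|\le L_SD$. By strong convexity,

$$\|\theta_{\lambda'}-\theta_\lambda\|\le\frac1{\mu_S}\Big\|\sum_i(\lambda_i'-\lambda_i)\nabla S_i(\theta_\lambda)\Big\|\le\kappa_SD\|\lambda'-\lambda\|_1.$$

Train on every weight vector whose entries are multiples of $1/J$. This gives at most $M$ models $\theta^j$. Every $\lambda$ is within $N/J$ of this grid in $\ell_1$. Since $\|\nabla f\|^2\le2L\mathcal E$, the function $\sqrt{\mathcal E}$ is $\sqrt{L/2}$-Lipschitz. The best grid model $\theta^{j_*}$ therefore satisfies

$$\sqrt{\mathcal E(\theta^{j_*})}\le\sqrt{\mathrm{OPT}}+\sqrt L\,\kappa_SDN/J.$$

Integrating the gradient along a segment shows that $\ell(\theta^j,z)-\ell(\theta^k,z)$ has variance at most $\nu^2\|\theta^j-\theta^k\|^2$. Evaluate the sample losses at every grid model, and form median-of-means estimates $\widehat\Delta_{jk}$ of $f(\theta^j)-f(\theta^k)$. By (F4) and a union bound, with probability at least $1-\delta$, each has error at most $r\|\theta^j-\theta^k\|$, where

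$$r=K_0\nu\sqrt{\log(M^2/\delta)/n}.$$

Output the model that minimizes the score $\max_k\big(\widehat\Delta_{jk}-r\|\theta^j-\theta^k\|\big)$. On the event above, the score of $j_*$ is at most zero, and so is the score of the selected model. Consequently,

$$\mathcal E(\widehat\theta)-\mathcal E(\theta^{j_*})\le2r\|\widehat\theta-\theta^{j_*}\|\le2r\sqrt{2/\mu}\,\Big(\sqrt{\mathcal E(\widehat\theta)}+\sqrt{\mathcal E(\theta^{j_*})}\Big).$$

This implies $\sqrt{\mathcal E(\widehat\theta)}\le\sqrt{\mathcal E(\theta^{j_*})}+2r\sqrt{2/\mu}$, which proves the theorem. ∎

### A.5 Proof of Theorem 4.3

At a point $\theta$, put

$$g=\nabla f(\theta),\qquad a_i=\langle g,u_i\rangle,\qquad \zeta_i=\langle\widehat g-g,u_i\rangle,\qquad \pi(\theta)=\max_i(a_i)_+.$$

The FedGP update is $y=\frac1N\sum_ix_iu_i$, where $x_i=(a_i+\zeta_i)_+$. By convexity, $\|y\|^2\le\frac1N\sum_ix_i^2$. Checking the two possible signs of $a_i+\zeta_i$ gives

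$$a_ix_i-\tfrac12x_i^2\ge\tfrac12\big((a_i)_+^2-\zeta_i^2\big).$$

Smoothness therefore yields

$$f(\theta-y/L)\le f(\theta)-\frac{\pi(\theta)^2}{2LN}+\frac1{2LN}\sum_i\zeta_i^2.$$

Each batch is fresh, so $\mathbb E\,\zeta_i^2\le\nu^2/B$. Summing over the rounds gives $\mathbb E\,\pi(\widehat\theta)^2\le\varepsilon^2$.

Now let $\lambda$ attain $\mathrm{OPT}$, and put $d=\theta_\lambda-\theta$. Since $\|\nabla S_i(\theta)\|\le L_S(\|d\|+D)$,

$$\langle g,\nabla S_\lambda(\theta)\rangle\le\pi(\theta)L_S(\|d\|+D).$$

Combining this with (3) gives

$$\langle g,d\rangle\ge-s\|g\|\|d\|-2\pi(\theta)\|d\|-2\pi(\theta)D.$$

Apply Theorem 3.4 at $\theta=\widehat\theta$, with $a=2\pi(\widehat\theta)$ and $b=2\pi(\widehat\theta)D$. Taking expectations and using $\mathbb E\,\pi(\widehat\theta)\le\varepsilon$ completes the proof. ∎
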